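# Multilevel estimation of Kullback-Leibler losses with an optimal number of calls to the predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We address the question of how many times a black-box predictor must be run in order to estimate its Kullback-Leibler or squared loss from one noisy vector of dimension $d$. Under Gaussian noise, one extra call is enough. Under Poisson noise, the unbiased estimators PURE and PUKLA take up to $d$ calls, and their usual fast substitutes are biased. We determine the optimal trade-off for Lipschitz predictors and all infinitely divisible count families. With $q$ extra calls, the minimax mean squared error is of order $(q+1)\,d^{1+1/(q+1)}$ when $q+1\le\log d$, and of order $d+d\log^2 d/(q+1)$ otherwise. Hence about $\log^2 d$ calls are necessary and sufficient to match the accuracy of the exact formulas. The optimal estimator is explicit and applies to every infinitely divisible exponential family. One more call makes it exactly unbiased under Poisson, negative binomial and Gamma noises.

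**Keywords:** Poisson unbiased risk estimator, Kullback-Leibler divergence, exponential family, multilevel Monte Carlo, query complexity.

## 1. Introduction

We consider a noisy vector $Y\in\mathbb R^d$ with unknown expectation $\mu$, and a predictor of $\mu$ that is available only as a program. We wish to estimate its loss, for instance to tune its parameters. Deledalle [5] showed how to do so for Kullback-Leibler (KL) losses within the exponential family. Under Poisson noise, his unbiased estimator reruns the predictor once per non-zero pixel. He therefore replaced it in practice by a first-order approximation, whose analysis he left open [5, Section 6]. We determine here what can be achieved with a given number of runs, by any method.

**Exponential family.** We assume that $Y$ has a density or mass function $h(y)\exp(\langle y,\theta\rangle-A(\theta))$, with expectation $\mu=\nabla A(\theta)$ and covariance matrix $\Lambda$. The family is *infinitely divisible* if, for every $n$, $Y$ is distributed as a sum of $n$ independent and identically distributed (i.i.d.) vectors.

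By a *count family* we mean a non-degenerate, infinitely divisible natural exponential family on $\{0,1,2,\dots\}$ with positive mass at $0$. The Poisson and negative binomial families are the main examples. For a count family, the entries of $Y$ are taken independent, and $\mu_i=0$ means that $Y_i=0$.

**Kullback-Leibler loss.** Let $f=\hat\theta$ be a predictor of $\theta$. Its KL analysis loss is
$$
\mathrm{KLA}=\mathcal D(P_\theta\|P_{f(Y)})=A(f(Y))-\langle\mu,f(Y)\rangle+\big(\langle\mu,\theta\rangle-A(\theta)\big).
$$
The first term is observed and the last one does not depend on the predictor. What must be estimated is thus
$$
\Psi=\langle\mu,f(Y)\rangle .
$$
The same is true of the squared loss $\|\hat\mu(Y)-\mu\|^2$, with $f=\hat\mu$. As in [5], we call $\mathbb E(\hat\Psi-\Psi)^2$ the *reliability* of an estimator $\hat\Psi$, and we say that $\hat\Psi$ is unbiased if $\mathbb E\hat\Psi=\mathbb E\Psi$.

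**Calls to the predictor.** A *procedure with $q$ calls* receives $Y$ and $f(Y)$, evaluates $f$ at $q$ further points of $\mathbb R^d$, and returns $\hat\Psi$. The points may be chosen adaptively and at random, and need not have integer entries. The answers are exact and all other computations are free.

Let $\mathcal F$ be the set of mappings $f:\mathbb R^d\to[-1,1]^d$ that are $1$-Lipschitz for the Euclidean norm. For a count family and one of its mean values $b>0$, define
$$
\mathcal R(d,q)=\inf_{\hat\Psi}\ \sup_{f\in\mathcal F}\ \sup_{\mu\in[0,b]^d}\ \mathbb E(\hat\Psi-\Psi)^2,
$$
where the infimum is over procedures with $q$ calls. Throughout, we write $Q=q+1$ and
$$
\Phi(d,q)=\begin{cases}Q\,d^{1/Q}&\text{if } Q\le\log d,\\[2pt] 1+(\log d)^2/Q&\text{if } Q>\log d.\end{cases}
$$

**Contributions.** Our main result is the following.

**Theorem 1.1** (Optimal reliability with $q$ calls). *For every count family and every mean value $b>0$, there are constants $c,C>0$ such that, for all $d\ge3$ and $q\ge0$,*
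$$
c\,d\,\Phi(d,q)\ \le\ \mathcal R(d,q)\ \le\ C\,d\,\Phi(d,q).
$$

One, two and three calls thus give reliabilities of order $d^{3/2}$, $d^{4/3}$ and $d^{5/4}$. The order $d$, which cannot be improved even when $f$ is known, is reached with about $\log^2d$ calls and no fewer. More precisely, we show that:

1. an explicit non-adaptive estimator attains the upper bound in every infinitely divisible exponential family, even with dependent entries (Theorem 3.2);
2. one more call makes it exactly unbiased for every bounded measurable predictor, under count and Gamma noises (Theorem 3.3);
3. for count families, no procedure does better, even if it is biased, adaptive, or based on arbitrarily fine finite differences (Section 4).

*Table 1. Worst-case reliability over $\mathcal F$ under Poisson noise, up to constants.*

| Estimator | Calls | Unbiased | Reliability |
|---|---|---|---|
| Exact PURE and PUKLA [5, 9] | up to $d$ | yes | $d$ |
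| First-order approximation [5] | $1$ | no | $d^2$ |
| One thinning level, repeated | $q$ | no | at least $(d^2/q)^{2/3}$ |
| Theorem 3.2 | $q$ fixed | no | $d^{1+1/(q+1)}$, optimal |
| Theorem 3.3 | $\lfloor\log d\rfloor+1$ | yes | $d\log d$, optimal |
| Theorem 3.3 | $\lceil\log^2 d\rceil$ | yes | $d$, optimal |

## 2. Risk estimation under Gaussian and Poisson noises

This section recalls the existing estimators and their behavior on $\mathcal F$.

**Gaussian noise.** Let $Y\sim\mathcal N(\mu,\mathrm{Id})$. The Monte Carlo version [7, 16] of Stein's estimator [18] is
$$
\hat\Psi=\langle Y,f(Y)\rangle-t^{-1}\langle\zeta,f(Y+t\zeta)-f(Y)\rangle,\qquad\zeta\sim\mathcal N(0,\mathrm{Id}).
$$
Take $t=d^{-1/2}$ and $f_t=\mathbb Ef(\cdot+t\zeta)$, so that $\|f-f_t\|\le1$. Given $Y$, the subtracted term has mean $\operatorname{div}f_t(Y)$. Its variance is at most $4d$ by the Gaussian Poincaré inequality. The second-order Stein formula of Bellec and Zhang [3] gives
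$$
\mathbb E\big(\langle Y-\mu,f_t(Y)\rangle-\operatorname{div}f_t(Y)\big)^2=\mathbb E\|f_t(Y)\|^2+\mathbb E\operatorname{tr}\big[(\nabla f_t(Y))^2\big]\le2d .
$$
A single call therefore gives a reliability of at most $10d$. Theorem 1.1 shows that this has no analogue for counts.

**Poisson noise.** By Hudson's identity [9], the statistic
$$
H=\sum_{i=1}^dY_i\,f_i(Y-e_i)\tag{2.1}
$$
is unbiased for $\Psi$, where $e_i$ is the $i$-th canonical vector. It yields PURE for $f=\hat\mu$ and PUKLA [5] for $f=\log\hat\mu$.

A first way to reduce its cost is to replace $f_i(Y-e_i)$ by $f_i(Y)-\partial_if_i(Y)$. See [5], and [11, 13] for related expansions. To see that this is inconsistent on $\mathcal F$, let
$$
s(x)=\sin^2(\pi x/2)\ \text{ on }[0,1],\qquad s=0\ \text{ on }(-\infty,0],\qquad s=1\ \text{ on }[1,\infty).\tag{2.2}
$$
For $f_i(y)=\frac2\pi s(y_i)$, the derivatives vanish at all integers. When every $\mu_i$ equals $b$, the bias is $\frac2\pi\,d\,be^{-b}$.

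A second way is to hold out each count with probability $p$. If $\xi$ is the held-out vector, one averages $q$ draws of $p^{-1}\langle\xi,f(Y-\xi)\rangle$. This is the principle of the coupled bootstrap of Oliveira, Lei and Tibshirani [15], which is unbiased for the problem with reduced intensity $(1-p)\mu$. Take again $\mu_i=b$. The choice $f_i=1$ gives a Monte Carlo variance $db(1-p)/(pq)$, while $f_i=\frac2\pi s(y_i)$ gives a bias of order $pd$. For every $p$, the worst-case reliability is thus at least of order $(d^2/q)^{2/3}$.

**Other related works.** Neufeld et al. [14] developed thinning for general convolution-closed families, and [19] surveys the use of risk estimators in self-supervised imaging. Antithetic constructions reduce the Monte Carlo variance under Gaussian noise [4, 12]. Our estimator combines thinning with the telescoping principle of multilevel Monte Carlo, due to Heinrich [8] and Giles [6]; see also [17] for unbiased versions. Its last step uses the classical size-bias identity for infinitely divisible laws [1]. Our lower bound follows the usual reduction to a random input [2], with a construction specific to the present problem.

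## 3. Multilevel Kullback-Leibler loss estimation for the exponential family

Assume that the family is infinitely divisible. Then $Y=Z(1)$ for a Lévy process $Z$ whose increments over a length $p$ have mean $p\mu$ and covariance $p\Lambda$. Changing $\theta$ multiplies the law of the path by a function of $Z(1)$. The path can therefore be simulated given $Y$ without knowing $\theta$, which is the principle of data thinning [14].

Fix a ratio $\rho\ge2$ and a number of levels $K\ge1$. For $1\le k\le K$, set
$$
p_k=\rho^{-k},\qquad Y^{(k)}=Z(1-p_k),\qquad\xi_k=Y-Y^{(k)} .
$$
Let $\Delta_1=f(Y^{(1)})$ and $\Delta_k=f(Y^{(k)})-f(Y^{(k-1)})$ for $k\ge2$. The *multilevel estimator* is
$$
\mathrm{ML}=\sum_{k=1}^K\frac1{p_k}\langle\xi_k,\Delta_k\rangle .\tag{3.1}
$$
It uses $K$ calls. As $k$ grows, $\xi_k/p_k$ becomes a noisier substitute for $\mu$, but it multiplies a smaller difference $\Delta_k$. The next proposition quantifies this balance. We write $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$.

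**Proposition 3.1.** *For any bounded measurable $f$, the variable $W=\mathrm{ML}-\langle\mu,f(Y^{(K)})\rangle$ is centered, and*
$$
\mathbb EW^2=\sum_{k,l=1}^K\frac{\mathbb E\langle\Delta_k,\Lambda\Delta_l\rangle}{\max(p_k,p_l)}\ \le\ 6\sum_{k=1}^K\frac{\mathbb E\|\Delta_k\|_\Lambda^2}{p_k}.
$$

*Proof.* The $\Delta_k$ sum to $f(Y^{(K)})$, so $W=\sum_kW_k$ with $W_k=p_k^{-1}\langle\xi_k-p_k\mu,\Delta_k\rangle$. Let $l\le k$ and condition on the path up to time $1-p_k$. This fixes $\Delta_k$, $\Delta_l$ and $\xi_l-\xi_k$, whereas $\xi_k$ keeps its mean $p_k\mu$ and covariance $p_k\Lambda$. Hence $\mathbb EW_k=0$ and
$$
\mathbb EW_kW_l=\mathbb E\langle\Delta_k,\Lambda\Delta_l\rangle/p_l .
$$
Put $a_k^2=\mathbb E\|\Delta_k\|^2_\Lambda/p_k$. By the Cauchy-Schwarz inequality, the term $(k,l)$ is at most $\rho^{-|k-l|/2}(a_k^2+a_l^2)/2$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, this concludes the proof. ∎

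**Theorem 3.2** (Multilevel KLA estimator). *Assume the family is infinitely divisible, $d\ge3$, and, for some $\beta\ge1$, $\Lambda\preceq\beta\,\mathrm{Id}$ and $\|\mu\|^2\le\beta d$. For $q\ge1$, define $\hat\Psi$ as follows.*

- *If $Q\le\log d$, take $\hat\Psi=\mathrm{ML}$ with $K=q$ and $\rho=d^{1/Q}$.*
- *If $Q>\log d$, take $K=\lfloor\log d\rfloor$ and $\rho=d^{1/K}$, and average $R=\lfloor q/K\rfloor$ copies of $\mathrm{ML}$ drawn independently given $Y$.*

*Then, for all $f\in\mathcal F$ and a universal constant $C$,*
$$
\mathbb E(\hat\Psi-\Psi)^2\le C\beta^2\,d\,\Phi(d,q).
$$

*Proof.* An increment of $Z$ over a length $p\le1$ has expected squared norm
$$
p\operatorname{tr}\Lambda+p^2\|\mu\|^2\le2\beta pd .\tag{3.2}
$$
As $f$ is $1$-Lipschitz and $\|f\|^2\le d$, we get $\mathbb E\|\Delta_k\|^2_\Lambda/p_k\le2\beta^2\rho d$ for all $k\ge1$. For the same reason, $\mathbb E\langle\mu,f(Y)-f(Y^{(K)})\rangle^2\le2\beta^2p_Kd^2$. Proposition 3.1 then gives
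$$
\mathbb E(\mathrm{ML}-\Psi)^2\le24\beta^2d\,(K\rho+p_Kd).\tag{3.3}
$$
In the first case, $\rho\ge e$ and $p_Kd=\rho$, so the right-hand side is $24\beta^2d\,\Phi(d,q)$.

In the second case, $e\le\rho\le e^2$, $p_K=1/d$ and $R\ge Q/(4K)$. Let $\bar H=\mathbb E[\mathrm{ML}\mid Y]$. Since $\Psi$ is a function of $Y$,
$$
\mathbb E(\hat\Psi-\Psi)^2\le\mathbb E(\bar H-\Psi)^2+\frac1R\,\mathbb E(\mathrm{ML}-\Psi)^2.\tag{3.4}
$$
By (3.3), the last term is at most $C\beta^2d\log^2d/Q$. It remains to show that $\mathbb E(\bar H-\Psi)^2\le10\beta^2d$.

Exchangeability of the increments gives $\mathbb E[\xi_k/p_k\mid\xi_{k-1},Y^{(k-1)}]=\xi_{k-1}/p_{k-1}$. The sum (3.1) thus telescopes in conditional expectation, and
$$
\bar H=\mathbb E\big[p_K^{-1}\langle\xi_K,f(Y^{(K)})\rangle\bigm| Y\big].
$$
Let $\zeta_1,\dots,\zeta_d$ be the increments of $Z$ over the $d$ consecutive intervals of length $1/d$. By symmetry, $\bar H-\Psi$ is the conditional expectation given $Y$ of
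$$
\sum_{a=1}^dU_a+\frac1d\sum_{a=1}^d\langle\mu,f(Y-\zeta_a)-f(Y)\rangle,\qquad U_a=\langle\zeta_a-\mu/d,\,f(Y-\zeta_a)\rangle .
$$
By (3.2), the second term has second moment at most $2\beta^2d$. Moreover, $\mathbb EU_a^2\le\beta$. For $a\ne a'$, put
$$
U_{aa'}=\langle\zeta_a-\mu/d,\ f(Y-\zeta_a)-f(Y-\zeta_a-\zeta_{a'})\rangle .
$$
Both $U_a$ and $U_{aa'}$ are centered given all increments other than $\zeta_a$, and $U_a-U_{aa'}$ does not depend on $\zeta_{a'}$. Therefore
$$
\mathbb EU_aU_{a'}=\mathbb EU_{aa'}U_{a'a}\le\mathbb EU_{aa'}^2\le\frac\beta d\,\mathbb E\|\zeta_{a'}\|^2\le\frac{2\beta^2}d .
$$
Hence $\mathbb E(\sum_aU_a)^2\le3\beta^2d$, and Jensen's inequality concludes the proof. ∎

For a count family, the variance is bounded on $[0,b]$. For $q=0$, the estimator $\hat\Psi=0$ has reliability at most $b^2d^2$. The upper bound of Theorem 1.1 follows.

We now remove the remaining bias. Assume that the entries of $Y$ are independent and infinitely divisible, with supports starting at $0$. This covers count families and Gamma noise. Each $Z_i$ is then a sum of positive jumps, whose Lévy measure $\Pi_i$ satisfies $\int z\,\Pi_i(dz)=\mu_i$ and $\int z^2\,\Pi_i(dz)=\Lambda_{ii}$.

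Among the jumps occurring after time $1-p_K$, pick one with probability proportional to its size. Let $I$ be its coordinate and $z_*$ its size. With one more call, we compute
$$
B=\frac{\|\xi_K\|_1}{p_K}\Big(f_I(Y-z_*e_I)-f_I(Y^{(K)})\Big),\tag{3.5}
$$
with $B=0$ if $\xi_K=0$.

**Theorem 3.3** (Unbiased multilevel KLA estimator). *In this setting, $\mathrm{ML}+B$ is unbiased for $\Psi$ for every bounded measurable $f$. Thus $A(f(Y))-\mathrm{ML}-B$ is an unbiased estimator of $\mathbb E\,\mathrm{KLA}$, up to a constant that does not depend on $f$.*

*Assume further that $\mathbb EY_i^3\le\beta$ for all $i$, and let $d\ge3$ and $q\ge2$. Then an average of such estimators, using at most $q$ calls, has reliability at most $C_\beta\,d\,\Phi(d,q-1)$ on $\mathcal F$.*

*Proof.* Write $p=p_K$, $\xi=\xi_K$ and $G=f(Y)-f(Y^{(K)})$. The jumps $(i,z)$ after time $1-p$ form a Poisson process $\mathcal N$ with intensity $p\,\Pi_i(dz)$, independent of $Y^{(K)}$. Mecke's formula [10, Theorem 4.1] states that, for non-negative or integrable $g$,
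$$
\mathbb E\sum_{(i,z)\in\mathcal N}g\big(i,z,\mathcal N-\delta_{(i,z)}\big)=p\sum_i\int\mathbb E\,g(i,z,\mathcal N)\,\Pi_i(dz).
$$
A jump is picked with probability $z/\|\xi\|_1$, so
$$
\mathbb EB=\frac1p\,\mathbb E\sum_{(i,z)\in\mathcal N}z\big(f_i(Y-ze_i)-f_i(Y^{(K)})\big)=\mathbb E\langle\mu,G\rangle .
$$
Together with Proposition 3.1, this proves unbiasedness.

For $f\in\mathcal F$, the same formula gives
$$
\mathbb EB^2=\frac1p\sum_i\mathbb E\big[(\mu_i\|\xi\|_1+\Lambda_{ii})G_i^2\big]\le\frac{C_\beta}p\,\mathbb E\big[(1+\|\xi\|_1)\|\xi\|^2\big].
$$
The entries of $\xi$ are independent, and their first three moments are at most $C_\beta p$. Hence $\mathbb EB^2\le C_\beta\,d(1+pd)$.

If $q\le\log d$, take $K=q-1$ and $\rho=d^{1/q}$, and apply (3.3). Otherwise, take $K=\lfloor\log d\rfloor$ and $\rho=d^{1/K}$, and average $\lfloor q/(K+1)\rfloor$ copies. The averaged corrections have second moment at most $\mathbb EB^2\le C_\beta d$, and (3.4) concludes the proof. ∎

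**Example 3.4** (Poisson noise). Here $z_*=1$. The statistics $\mathbb E[\mathrm{ML}+B\mid Y]$ and (2.1) have the same expectation for all $\mu$. By completeness,
$$
\mathbb E[\mathrm{ML}+B\mid Y]=H .
$$
Theorem 3.3 thus provides an unbiased Monte Carlo evaluation of PURE and PUKLA themselves. Letting $q\to\infty$ and using Jensen's inequality, we also obtain, uniformly over $f\in\mathcal F$ and $\mu\in[0,b]^d$,
$$
\mathbb E(H-\Psi)^2\le Cd.\tag{3.6}
$$

**Example 3.5** (Gamma noise). The estimator DKLA of [5] is shown there to have a bias $O(1/L)$ for smooth predictors, where $L$ is the shape parameter. Theorem 3.3 has no bias for any $L>0$ and any bounded measurable $\hat\theta$.

## 4. Reliability study: a matching lower bound

We now prove the lower bound of Theorem 1.1. Let $\pi_0\in(0,1)$ be the probability that a count with mean $b$ equals $0$. Constants $c,C>0$ depend only on $b$ and $\pi_0$. We fix a procedure with $q$ calls, defined for every possible sequence of answers. We may assume that $|\hat\Psi|\le bd$.

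First take $f=(1,\dots,1)$ and draw the $\mu_i$ independently and uniformly in $\{0,b\}$. The expected posterior variance of $\sum_i\mu_i$ is proportional to $d$, so
$$
\mathcal R(d,q)\ge cd.\tag{4.1}
$$
It is thus enough to prove $\mathcal R(d,q)\ge cd\,\Phi(d,q)-Cd$ for large $d$ and $Q\le\log^2d$.

The idea is to draw a predictor made of layers with geometrically growing scales $t_k$. In each layer, a hidden sign shifts $\Psi$ by about $\sqrt{\lambda d}$. Learning this sign requires emptying about $t_k/\lambda$ non-zero pixels in total. However, a call that empties many more than $t_k$ pixels does not see this sign at all. Each call can therefore help with only a few layers.

### 4.1. A random predictor

Let $\lambda>0$, to be chosen in Section 4.3, and set
$$
t_0=1024\,Q(Q\lambda+\log d),\qquad t_k=16^kt_0,\qquad\kappa=\lfloor\log_{16}(d/t_0)\rfloor,\qquad u_k=\sqrt{\lambda/t_k}.
$$
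For $1\le k\le\kappa$, layer $k$ is a set of $2^{k+4}Q$ indices, which we call *coins*. Write $u_m=u_k$ for a coin $m$ of layer $k$. Then
$$
\sum_mu_m\le16Q\sqrt{\lambda/t_0}\le1/2 .
$$
Draw independently:

- a uniform sign $v_m$ for each coin $m$;
- a uniform coin $\ell_k(a)$ of layer $k$, called a *label*, for each $k$ and each $a\in\mathbb Z$;
- a vector $\gamma\sim\mathcal N(0,d^{-4}\mathrm{Id})$.

For a vector $\varepsilon$ of signs indexed by the coins, let $w(\varepsilon)=\prod_m(1+u_mv_m\varepsilon_m)$. As $0\le w\le e^{1/2}<2$, both $w$ and $2-w$ are densities with respect to the uniform law. Given the above, each pixel $i$ independently receives a type and a sign vector $\varepsilon_i$, as follows.

| Type | Probability proportional to | $\mu_i$ | Density of $\varepsilon_i$ |
|---|---|---|---|
| bright | $1/\pi_0$ | $b$ | $w$ |
| decoy | $1$ | $0$ | $2-w$ |
| trap | $2$ | $0$ | $1$ |

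Finally, $Y$ is drawn with mean $\mu$, independently of everything else given $\mu$.

Let $\omega_i=\mathbf 1\{i\text{ is a trap}\}+\gamma_i$. For $y\in\mathbb R^d$, write $s_i=s(y_i)$ with $s$ as in (2.2), and set
$$
T(y)=\sum_is_i,\qquad D(y)=\sum_is_i(1-s_i),\qquad V(y)=D(y)+\sum_i\omega_is_i .
$$
With $\chi(x)=\min(1,(2-x)_+)$, the predictor is $f_i(y)=\frac1{50}(1-2s_i)_+F_i(y)$, where
$$
F_i(y)=\sum_{k=1}^\kappa\sqrt{\frac{t_k}d}\ \chi\Big(\frac{V(y)}{t_k}\Big)\sum_{a\in\mathbb Z}\Big(1-\Big|\frac{T(y)}{t_k}-a\Big|\Big)_+\varepsilon_{i,\ell_k(a)} .\tag{4.2}
$$

On count vectors, $T$ is the number of non-zero pixels, and it decides which coins are used. The decoys hide the signs $v_m$ in $f(Y)$. The traps penalize a procedure that fills empty pixels to keep $T$ unchanged, and $D$ penalizes fractional inputs. The small noise $\gamma$ prevents one exact answer from disclosing all the traps.

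**Lemma 4.1.** *We always have $|f_i|\le1$. If $\|\gamma\|_1\le1$, then $f\in\mathcal F$.*

*Proof.* The inner sum in (4.2) interpolates signs linearly. It is therefore bounded by $1$ and is $2$-Lipschitz in $T/t_k$. As $t_\kappa\le d$, we get $|F_i|\le4/3$.

Let $\|\gamma\|_1\le1$. The function $s$ is continuously differentiable, with $s'=\pi\sqrt{s(1-s)}$. Hence $\|\nabla T\|=\pi\sqrt D$ and $\|\nabla V\|\le3\pi\sqrt D$. Moreover,
$$
\chi(V(y)/t_k)\ne0\quad\Longrightarrow\quad D(y)+\sum_{i\text{ trap}}s_i\le3t_k .\tag{4.3}
$$
In particular, the $k$-th term of (4.2) vanishes near any point where $D>3t_k$. The pointwise Lipschitz constant of $F_i$ is thus everywhere at most
$$
\sum_{k:\ t_k\ge D/3}\frac{5\pi\sqrt D}{\sqrt{d\,t_k}}\le\frac{37}{\sqrt d}.
$$
Since $(1-2s)_+$ is $\pi$-Lipschitz and bounded by $1$, the Lipschitz constant of $f$ is at most $(37+4\pi/3)/50<1$. ∎

As $\mathbb P(\|\gamma\|_1>1)\le2de^{-d^2/2}$, the mean squared error under this random model exceeds the worst-case reliability of the procedure by at most a constant.

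### 4.2. What a call reveals

Say that a coin of layer $k$ is *active* at $y$ if $\chi(V(y)/t_k)\ne0$ and the coin equals $\ell_k(a)$ for some $a$ with $|T(y)/t_k-a|<1$. Let
$$
S(y)=\{i:\ Y_i\ge1,\ s(y_i)<1/2\}
$$
be the set of pixels emptied by $y$.

We give the procedure extra information. Let $\mathcal A_0$ be the $\sigma$-field generated by $Y$, the internal randomness of the procedure, the labels, $\gamma$, the set of traps, and the vectors $\varepsilon_i$ with $Y_i=0$. The answer $f(y)$ is determined by $\mathcal A_0$ and the signs $\varepsilon_{i,m}$ with $i\in S(y)$ and $m$ active at $y$. At each call, we reveal one at a time those of these signs not yet known. The initial value $f(Y)$ reveals none, because $S(Y)$ is empty. Let $\mathcal A$ be the final $\sigma$-field, so that $\hat\Psi$ is $\mathcal A$-measurable.

**Lemma 4.2.** *The vector $v$ is independent of $\mathcal A_0$. At every later stage, the $v_m$ are conditionally independent given the current information. Revealing $\varepsilon_{i,m}$ moves the posterior mean of $v_m$ by at most $2u_m$ and leaves the other posterior means unchanged.*

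*Proof.* The types and $Y$ are independent of $v$. Given $Y_i=0$, the three types have probabilities $\frac14,\frac14,\frac12$. Since $\frac14w+\frac14(2-w)=\frac12$, we obtain the following fact:
$$
\text{given $v$ and $Y_i=0$, $\ \varepsilon_i$ is uniform and the trap indicator is an independent fair bit.}\tag{4.4}
$$
This proves the first claim.

A pixel with $Y_i\ge1$ is bright. Given $\mathcal A_0$ and $v$, the signs $\varepsilon_{i,m}$ of these pixels are therefore independent with means $u_mv_m$. Whatever the adaptive order, the likelihood of $v$ is proportional to the product of $1+u_mv_m\varepsilon_{i,m}$ over the revealed pairs $(i,m)$. It thus factorizes over the coins. Finally, a posterior mean $M$ becomes $(M+u_m\varepsilon_{i,m})/(1+u_mM\varepsilon_{i,m})$, a change of at most $u_m/(1-u_m)\le2u_m$. ∎

Let $a_k$ be an integer nearest to $T(Y)/t_k$, and let $m_k=\ell_k(a_k)$. These are the coins whose signs the procedure needs to learn. Let $y^1,\dots,y^q$ be the points it calls, and let $y^0=Y$.

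**Lemma 4.3.** *For large $d$, there is an event $E$ of probability at least $1/2$ on which $\|\gamma\|_1\le1$, the number $n_0$ of zero entries of $Y$ is at least $cd$, and, for all $j$ and $k$,*
$$
m_k\text{ is active at }y^j\quad\Longrightarrow\quad|S(y^j)|\le32\,t_k .\tag{4.5}
$$

*Proof.* For large $d$, each of the first two properties fails with probability at most $1/8$. We exclude two more events.

The first event is that $\ell_k(a)=m_k$ for some $k$, some $j$ and some $a\ne a_k$ with $|T(y^j)/t_k-a|<1$. Condition on everything except the labels. Expose the $\ell_k(a_k)$ first, and then the other labels as the answers require them. Each of the $Q$ points requires at most two labels per layer, and each new label is uniform given the past. The event thus has probability at most $\sum_{k\ge1}2Q/(2^{k+4}Q)=1/8$.

Let $N_j=\{i:Y_i=0,\ s(y^j_i)\ge1/2\}$ be the set of pixels filled by $y^j$. The second event is that some $N_j$ has at least $t_0$ elements and contains fewer than $|N_j|/4$ traps. Condition on $Y$, $v$, the labels, all the $\varepsilon_i$ and the internal randomness. By (4.4), the trap indicators of the zero pixels are independent fair bits.

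The $j$-th answer depends on $\omega$ only through $\sum_i\omega_is(y^j_i)$. By Gram-Schmidt orthogonalization, the points $y^j$ are therefore functions of $Q$ measurements $\langle\omega,g_j\rangle$, where the $g_j$ are adaptively chosen orthonormal vectors. Given the traps and the previous measurements, each measurement is Gaussian, with variance $d^{-4}$ and mean at most $\sqrt d$ in absolute value. The ratio of its density to that of $\mathcal N(0,d)$ is at most
$$
d^{5/2}\exp\Big(\frac{d}{2(d-d^{-4})}\Big)\le d^3 .
$$
If the measurements were replaced by independent $\mathcal N(0,d)$ variables, the sets $N_j$ would be independent of the traps. Hoeffding's inequality would then bound the probability of the event by $Qe^{-t_0/8}$. Its true probability is thus at most $d^{3Q}Qe^{-t_0/8}\le1/8$.

Let $E$ be the complement of these four events, and suppose that $m_k$ is active at $y^j$ on $E$. As the first event is excluded, $|T(y^j)-T(Y)|\le\frac32t_k$. By (4.3), $D(y^j)\le3t_k$ and $N_j$ contains at most $6t_k$ traps. As the second event is excluded, $|N_j|\le24t_k$.

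Rounding each $s(y_i^j)$ to $0$ or $1$ changes $T(y^j)$ by at most $2D(y^j)$ and gives $T(Y)-|S(y^j)|+|N_j|$. Hence $|S(y^j)|\le(24+6+\frac32)t_k$. ∎

### 4.3. Proof of the lower bound

**Reduction to the coins.** Write
$$
F_i(Y)=\sum_k\sqrt{t_k/d}\sum_{m\in\text{layer }k}h_m\varepsilon_{i,m}.
$$
The weights $h_m\ge0$ depend only on $Y$, $\gamma$ and the labels, because traps have $Y_i=0$. On $E$ we have $V(Y)\le1$, so $h_{m_k}\ge1/2$.

Condition on $Y$, $v$, $\gamma$ and the labels. Then
$$
\Psi=\frac b{50}\sum_{i:\,Y_i=0}\mathbf 1\{i\text{ is bright}\}\,F_i(Y)
$$
is a sum of independent bounded terms, with mean
$$
\Psi^*=\frac{b\,n_0}{200}\sqrt{\frac\lambda d}\ \sum_mh_mv_m .
$$
In particular, $\mathbb E(\Psi-\Psi^*)^2\le b^2d$. Let $M_k=\mathbb E[v_{m_k}\mid\mathcal A]$. By the conditional independence in Lemma 4.2,
$$
\mathbb E(\hat\Psi-\Psi)^2\ \ge\ \tfrac12\,\mathbb E\operatorname{Var}(\Psi^*\mid\mathcal A)-b^2d\ \ge\ c\lambda d\ \mathbb E\Big[\mathbf 1_E\sum_{k=1}^\kappa(1-M_k^2)\Big]-b^2d .\tag{4.6}
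$$

**Layers that receive little information.** Set $\eta=1/128$ and
$$
z_{jk}=u_k^2\,|S(y^j)|\ \mathbf 1\{m_k\text{ is active at }y^j\}.
$$
Say that layer $k$ is *spared after call $j$* if $z_{1k}+\dots+z_{jk}\le\eta$. Say that it is *spared* if this holds after the last call.

Stop the posterior mean of $v_{m_k}$ just before the first call after which layer $k$ is no longer spared, and let $\tilde M_k$ be its final value. Since $z_{jk}$ is known before the $j$-th answer, this is a stopped martingale starting from $0$. Moreover, $\tilde M_k=M_k$ when the layer is spared. Lemma 4.2 and the orthogonality of martingale increments give
$$
\sum_k\mathbb E\tilde M_k^2\le4\,\mathbb E\sum_{j,k}z_{jk}\,\mathbf 1\{k\text{ is spared after call }j\}\le5\eta\min(\kappa,Q).\tag{4.7}
$$
To see the last inequality, note that for fixed $k$ the sum over $j$ is at most $\eta$. For fixed $j$, the non-zero terms are at most $\eta$ and belong to a geometric sequence of ratio $1/16$. Their sum is thus at most $16\eta/15$.

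On $E$, (4.5) shows that the number of layers that are not spared is at most
$$
\sum_{j,k}\min(1,z_{jk}/\eta)\le q\,\Gamma(\lambda),\qquad\Gamma(\lambda)=\sum_{r\ge0}\min\big(1,16^{3-r}\lambda\big).
$$
We have $\Gamma(\lambda)\le4400\lambda$ for all $\lambda$, and $\Gamma(\lambda)\le\log_{16}\lambda+6$ for $\lambda\ge1$.

**Choice of $\lambda$.** Fix $c_1\in(0,1)$ such that $16^{-12}e^x\ge x$ for all $x\ge1/c_1$.

If $Q\le c_1\log d$, take $\lambda=16^{-12}d^{1/Q}$ and $n=Q$. Then $\lambda\ge1$ and $Q\lambda\ge\log d$, so $t_0\le2048\,Q^2\lambda\le16^{Q+3}\lambda$. As $\log_{16}d=Q(\log_{16}\lambda+12)$,
$$
\kappa-q\,\Gamma(\lambda)\ge\log_{16}d-\log_{16}\lambda-Q-4-(Q-1)(\log_{16}\lambda+6)=5Q+2\ge n .
$$

If $c_1\log d<Q\le\log^2d$, take $\lambda=10^{-5}(\log d)/Q$ and $n=\kappa/2$. Then $t_0=O(\log^3d)$, so $\kappa\ge\frac12\log_{16}d$ for large $d$. Also, $q\,\Gamma(\lambda)\le0.044\log d\le\kappa/2$.

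In both cases, at least $n$ layers are spared on $E$, $\min(\kappa,Q)\le2n$, and $\lambda n\ge c\,\Phi(d,q)$. By (4.7),
$$
\mathbb E\Big[\mathbf 1_E\sum_k(1-M_k^2)\Big]\ge n\,\mathbb P(E)-10\eta n\ge\frac n4 .
$$
Inserting this in (4.6) gives $\mathcal R(d,q)\ge cd\,\Phi(d,q)-Cd$. Together with (4.1), this concludes the proof of Theorem 1.1. ∎

**Corollary 4.4** (Cost of PURE and PUKLA). *Under Poisson noise, fix a sufficiently large constant $C_0$. The least number of calls for which some procedure satisfies $\mathbb E(\hat\Psi-H)^2\le C_0d$, for all $f\in\mathcal F$ and $\mu\in[0,b]^d$, is of order $\log^2d$ as $d\to\infty$.*

*Proof.* By (3.6), approximating $H$ with mean squared error $O(d)$ is equivalent to approximating $\Psi$ with mean squared error $O(d)$. We always have $\Phi(d,q)\ge\log^2d/Q$, and $\Phi(d,q)\le2$ when $Q\ge\log^2d$. Theorem 1.1 concludes the proof. ∎

## 5. Implementation details for the proposed estimators

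The path $Z$ need not be simulated. Start from $\xi_0=Y$ and $p_0=1$, and draw $\xi_k$ from $\xi_{k-1}$ entry by entry. For (3.5), draw $I$ with probability proportional to the entries of $\xi_K$, and then draw $z_*$. Table 2 gives the required laws.

*Table 2. Sampling rules. In the middle column, $x$ is an entry of $\xi_{k-1}$. In the last column, $x$ is the $I$-th entry of $\xi_K$.*

| Noise | Entry of $\xi_k$ | Jump $z_*$ |
|---|---|---|
| Poisson | $\mathrm{Binomial}(x,1/\rho)$ | $1$ |
| Negative binomial ($r$) | $\mathrm{BetaBin}(x;\,rp_k,\,r(p_{k-1}-p_k))$ | $1+\mathrm{BetaBin}(x-1;\,1,\,rp_K)$ |
| Gamma ($L$) | $x\cdot\mathrm{Beta}(Lp_k,\,L(p_{k-1}-p_k))$ | $x\cdot\mathrm{Beta}(1,\,Lp_K)$ |

All points are drawn before any call, so the calls can run in parallel. Each requires $O(d)$ additional operations and random draws. For an image with $10^6$ pixels, one copy of the unbiased estimator with $K=\lfloor\log d\rfloor$ uses $14$ calls. Its Monte Carlo variance can be estimated from independent copies.

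Proposition 3.1 does not need the Lipschitz condition. A bound $\mathbb E\|\Delta_k\|^2\le Cp_{k-1}d$ is enough to give $\mathbb EW^2=O(K\rho d)$. Under count noise, this holds for any bounded sliding-window predictor, even a discontinuous one. Indeed, an output changes between two levels only if a count in its window does.

Finally, suppose that we select among $M$ predictors of $\mathcal F$ the one with the smallest estimated loss. Its KL loss exceeds the smallest of the $M$ losses by at most twice the largest estimation error. The expected excess is therefore $O\big(\sqrt{Md\,\Phi(d,q)}\big)$.

## 6. Conclusion

We determined, up to constants and for every budget of calls, how well the loss of a black-box Lipschitz predictor can be estimated under count noise. Our conclusions are the following:

1. the accuracy of PURE and PUKLA is available, without bias, from about $\log^2d$ calls;
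2. no method reaches this accuracy with fewer calls, in contrast with the Gaussian case;
3. the same estimator applies to the KL analysis loss in all infinitely divisible exponential families.

Our lower bound uses pixels of zero intensity. We do not know whether it persists for intensities bounded away from zero, or for the analysis loss under Gamma noise. We have not optimized the constants or their dependence on the intensity, and a numerical comparison on practical denoisers remains to be done.
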